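# Global least squares approximation with tensor networks without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted least squares approximation from $n$ random point values in a class of tree tensor networks. The variation function of such a class equals that of the full tensor space. Existing quasi-optimality bounds therefore need exponentially many samples, unless the search is confined to a subclass such as a very small neighbourhood of the best approximation.

We show that no confinement is necessary. If the approximation error is below a fixed fraction of the smallest singular value of the best approximation, then, with high probability, every minimiser over the entire class is quasi-optimal once $n\gtrsim\kappa D\ln(2\kappa M)$. Here $M$ is the number of cores, $D$ is the dimension of the class and $\kappa$ is the largest variation constant of a single core. Examples show that the sample size is sharp up to logarithms and the condition on the error up to a constant.

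**Key words.** least squares approximation · sample complexity · tensor networks · variation function · Remez inequality

**AMS subject classifications.** 15A69 · 41A17 · 62J02 · 65Y20

## 1 Introduction

A common way to approximate a function of many variables is to evaluate it at random points and to fit a tensor network by least squares. The fit is known to be quasi-optimal under a *restricted isometry property* (RIP), which bounds empirical distances in the model class from above and below by true distances. In [EST22, ACD23], the number of samples that ensures the RIP is governed by the *variation function* of the class.

Trunschke [Tru22, Theorem 8] proved that tensor networks have the same variation function as their ambient space, whose dimension is exponential in the order. He took this to indicate that least squares over the entire class is infeasible, and turned to neighbourhoods of the best approximation. His local bound [Tru22, Theorem 14] contains the variation function of the normal space, so it is of polynomial size only if the radius is exponentially small compared with the reach.

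This suggests a question. Does the global least squares minimiser itself suffer from the curse of dimensionality, or only the RIP? The variation function is large because the class contains sharp spikes. But a network that fits the data may have no rank left with which to form one. We make this precise in three steps.

- Theorem 2 gives a lower bound for empirical distances on the entire class. It implies that unconstrained, unregularised least squares is quasi-optimal. For cores of bounded size and bounded variation, $O(M\ln M)$ samples suffice.
- Theorem 6 is the deterministic reason. It is an inequality of Remez type: a network that is close to a full-rank network outside a small set is close to it in $L^2$. The constants depend neither on the order nor on the tree.
- Proposition 12 shows that the hypotheses are essentially sharp. In particular, exact recovery from noiseless data can require a sample size almost quadratic in $D$.

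The closest earlier results are local or impose constraints. For incoherent tensor trains of order $M$, mode size $d$ and rank $r$, Budzinskiy and Zamarashkin [BZ21] obtain the RIP on the tangent space from $O(M^2r^2d\ln d)$ entries. The resulting radius of convergence is proportional to the sampling density $n/d^M$. Cai, Li and Xia [CLX21] give a complete algorithm, whose sample size is at least of order $d^{M/2}$. Other bounds restrict the class by sparsity [TNE23], or bound its parameters and incur an additive estimation error [MN22]. Stability results for cross approximation [QLG+22] use structured points. We know of no earlier quasi-optimality bound for the unrestricted minimiser with a number of independent samples that is polynomial in the order.

It is known that only the lower half of the RIP is needed; see [ACD23, Section 8]. Our probabilistic step follows Koltchinskii and Mendelson [KM15], who bound empirical norms from below through level sets. The main new ingredients are Theorem 6 and a fourth moment bound on the tangent space.

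**Setting.** Fix a tree with vertices $[M]=\{1,\dots,M\}$, where $M\ge2$. Each vertex $\alpha$ carries a probability space $(Y_\alpha,\rho_\alpha)$ and a space $\mathcal V_\alpha$ spanned by $d_\alpha$ everywhere defined, real, orthonormal functions. For a vertex without a variable, $Y_\alpha$ is a single point. For $A\subseteq[M]$ let $\mathcal V_A=\bigotimes_{\alpha\in A}\mathcal V_\alpha$. Let $\mathcal V=\mathcal V_{[M]}$, let $(Y,\rho)$ be the product space and let $\|\cdot\|$ be the norm of $L^2(Y,\rho)$.

For $v\in\mathcal V$, let $U_A(v)$ be the smallest subspace with $v\in U_A(v)\otimes\mathcal V_{A^c}$. It is the column space of the unfolding of $v$ with respect to $A$. Deleting an edge splits the tree into two *branches* $A$ and $A^c$, to which we assign a rank $r_A=r_{A^c}\ge1$. The model class is
$$\mathcal M=\{v\in\mathcal V:\ \dim U_A(v)\le r_A\text{ for every branch }A\}.$$
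This covers low-rank matrices, tensor trains, and the Tucker and hierarchical formats.

Let $\sigma(v)$ be the minimum, over all branches $A$, of the $r_A$-th singular value of the unfolding. We assume that some $v\in\mathcal M$ has $\sigma(v)>0$. These *full-rank* networks form a manifold [HRS12, UV13], whose dimension we denote by $D$.

Let $w:Y\to(0,\infty)$ be a weight such that $\mu=w^{-1}\rho$ is a probability measure, and draw $y^1,\dots,y^n$ independently from $\mu$. For a square integrable function $u$ define
$$\|u\|_{\boldsymbol y}^2=\frac1n\sum_{i=1}^nw(y^i)u(y^i)^2,\qquad u_{\mathcal M}\in\operatorname*{arg\,min}_{v\in\mathcal M}\|u-v\|,\qquad u_{\mathcal M,\boldsymbol y}\in\operatorname*{arg\,min}_{v\in\mathcal M}\|u-v\|_{\boldsymbol y}.$$

**Structure.** Section 2 states the global bound and reduces it to deterministic statements, which are the subject of Section 3. Section 4 contains examples and lower bounds, and Section 5 discusses limitations. Two proofs are deferred to the appendices.

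**Notation.** We root the tree at $M$ and number the vertices so that children precede their parents. The set $A_\alpha$ consists of $\alpha$ and its descendants. With $r_\alpha=r_{A_\alpha}$ and $m_\alpha=d_\alpha\prod_{\beta\text{ child of }\alpha}r_\beta$, we have $m_\alpha\ge r_\alpha$ and
$$D=m_M+\sum_{\alpha<M}(m_\alpha-r_\alpha)r_\alpha.\tag{1}$$
We use the standard *nestedness* property $U_A(v)\subseteq U_B(v)\otimes\mathcal V_{A\setminus B}$ for $B\subseteq A$.

We write $\|f\|_{w,\infty}=\|\sqrt w f\|_{L^\infty}$. The variation function of a set $S$ is $\mathfrak K_S(y)=\sup_{f\in S\setminus\{0\}}f(y)^2/\|f\|^2$. For a linear space $W$ it is the sum of the squares of an orthonormal basis. Hence $\int\mathfrak K_W\,\mathrm d\rho=\dim W$ and $\mathfrak K_{W\otimes W'}=\mathfrak K_W\mathfrak K_{W'}$.

## 2 Global bounds

Our bounds involve only the linear spaces that arise when one core of a network is varied and the others are frozen.

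**Definition 1 (Core variation constant).** Let $u_0\in\mathcal M$ have full rank. The *core space* at $\alpha$ is
$$T_\alpha=\mathcal V_\alpha\otimes\bigotimes_BU_B(u_0),$$
where $B$ runs over the components of the tree with $\alpha$ removed. The *core variation constant* is
$$\kappa(u_0)=\max_{\alpha\in[M]}\|w\mathfrak K_{T_\alpha}\|_{L^\infty}.$$

The tangent space at $u_0$ is $T=\sum_\alpha T_\alpha$. Thus $\kappa(u_0)$ is at most $\|w\mathfrak K_T\|_{L^\infty}$, the measure of incoherence proposed in [Tru22]. Moreover, $\mathfrak K_*=\max_\alpha\mathfrak K_{T_\alpha}$ has integral at most $D$. For every $u_0$, the weight given by
$$w^{-1}=\tfrac12\big(1+\mathfrak K_*/\|\mathfrak K_*\|_{L^1}\big)\tag{2}$$
therefore achieves $\kappa(u_0)\le2D$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge1$, $p\in(0,1)$ and*
$$n\ge C\kappa\big(D\ln(2\kappa M)+\ln(1/p)\big).\tag{3}$$
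*With probability at least $1-p$, the following holds simultaneously for all $u_0\in\mathcal M$ with $\sigma:=\sigma(u_0)>0$ and $\kappa(u_0)\le\kappa$. If $v'\in\mathcal M$ and $\|v'-u_0\|\le\sigma/100$, then*
$$\|v-v'\|_{\boldsymbol y}\ge\tfrac23\min\big\{\|v-v'\|,\ \sigma/100\big\}\qquad\text{for all }v\in\mathcal M.\tag{4}$$

Nothing is assumed about the norm or the coherence of $v$, and $v'$ need not be incoherent either.

*Proof.* We use Lemma 5, Theorem 6 and Proposition 7, which are proved below. Apply Lemma 5 with $\eta=(5\cdot10^5\kappa)^{-1}$. On its event, given $u_0,v,v'$, there is a set $E$ with $\mu(E)\le\eta$ and $\|1_{E^c}(v-v')\|\le\sqrt2\|v-v'\|_{\boldsymbol y}$. Since $0.99/\sqrt2>2/3$, it suffices to show that
$$\|1_{E^c}(v-v')\|\ge0.99\min\{\|v-v'\|,\sigma/100\}.$$
We may assume that the left-hand side is at most $\sigma/100$. Then $\|1_{E^c}(v-u_0)\|\le\sigma/50$, and Theorem 6 gives $\|v-u_0\|\le0.022\,\sigma$.

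By Proposition 7.2, the distance from $v-v'$ to $T$ is at most $0.04\|v-v'\|$. Applying (7) to the orthogonal projection of $v-v'$ onto $T$ yields $\|1_E(v-v')\|\le0.14\|v-v'\|$. The claim follows from $1-0.14^2\ge0.99^2$. ∎

**Corollary 3.** *On the event of Theorem 2, let $u_0$ be as in that theorem and let $\|u-u_0\|\le\sigma/200$.*

1. *Every $v\in\mathcal M$ with $\|u-v\|_{\boldsymbol y}+\|u-u_{\mathcal M}\|_{\boldsymbol y}<\sigma/150$ satisfies*
$$\|v-u_{\mathcal M}\|\le\tfrac32\big(\|u-v\|_{\boldsymbol y}+\|u-u_{\mathcal M}\|_{\boldsymbol y}\big).$$
2. *If $\|u-u_{\mathcal M}\|_{\boldsymbol y}<\sigma/300$, then a minimiser $u_{\mathcal M,\boldsymbol y}$ exists, and every minimiser satisfies*
$$\|u-u_{\mathcal M,\boldsymbol y}\|\le\|u-u_{\mathcal M}\|+3\|u-u_{\mathcal M}\|_{\boldsymbol y}.$$

*Proof.* Since $\|u_{\mathcal M}-u_0\|\le2\|u-u_0\|$, we can take $v'=u_{\mathcal M}$ in (4). In the first claim the left-hand side of (4) is below $\frac23\cdot\frac\sigma{100}$, so the minimum equals $\|v-u_{\mathcal M}\|$.

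In the second claim, the first applies to all $v\in\mathcal M$ with $\|u-v\|_{\boldsymbol y}\le\|u-u_{\mathcal M}\|_{\boldsymbol y}$. These form a nonempty, closed and bounded set, which gives both existence and the estimate. ∎

The simplest choice is $u_0=u_{\mathcal M}$. For fixed $u$ with $\kappa(u_{\mathcal M})\le\kappa$ and $\|u-u_{\mathcal M}\|_{w,\infty}<\sigma(u_{\mathcal M})/300$, we obtain
$$\|u-u_{\mathcal M,\boldsymbol y}\|\le4\|u-u_{\mathcal M}\|_{w,\infty}$$
with probability at least $1-p$. By Markov's inequality there is also a pure $L^2$ version. If $q\in(0,1)$ and $\|u-u_{\mathcal M}\|<\sqrt q\,\sigma(u_{\mathcal M})/300$, then the error is at most $(1+3/\sqrt q)\|u-u_{\mathcal M}\|$ with probability at least $1-p-q$.

**Remark 4.** The general form of the two statements has three further uses.

1. The weight (2) can be built from a rough guess $u_0$. A single sample of size $O(D^2\ln(DM))$ then gives Corollary 3 for the whole ball of radius $\sigma/200$, with no incoherence assumption.
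2. If one iterate of a method that never increases the empirical error satisfies Corollary 3.1, then so do all later iterates. For such methods, including alternating least squares, this proves the confinement of the iterates suggested in [Tru22, Remark 18].
3. The network $u_0$ may depend on the sample. For instance, if $u\in\mathcal M$ and a computed interpolant $u_0$ has full rank and $\kappa(u_0)\le\kappa$, then $u_0=u$.

We close the section with the only probabilistic ingredient of Theorem 2.

**Lemma 5.** *There is an absolute constant $C'$ with the following property. Let $\eta,p\in(0,1)$ and $n\ge C'\eta^{-1}(D\ln(2M/\eta)+\ln(1/p))$. With probability at least $1-p$, for all $v,v'\in\mathcal M$ there is a measurable set $E$ with*
$$\mu(E)\le\eta\qquad\text{and}\qquad\|1_{E^c}(v-v')\|^2\le2\|v-v'\|_{\boldsymbol y}^2.$$

*Proof.* Let $\mu_n$ be the empirical measure. We use two classical results.

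- If a countable family of measurable sets has at most $S$ different traces on any $2n$ points, then the probability that some member $F$ has $\mu(F)-\mu_n(F)>\xi\sqrt{\mu(F)}$ is at most $4S\exp(-n\xi^2/4)$ [AS93; BBL05, Theorem 5.1].
- If $m\ge N$, then $m$ real polynomials of degree at most $\ell$ in $N$ variables attain at most $(4\mathrm e\ell m/N)^N$ sign vectors in $\{\pm1\}^m$ [War68].

The elements of $\mathcal M$ are the contractions of cores $C_\alpha\in\mathbb R^{m_\alpha\times r_\alpha}$, $\alpha<M$, and $C_M\in\mathbb R^{m_M}$. For $\alpha=1,\dots,M-1$ in turn, perturb $C_\alpha$ slightly so that its top $r_\alpha\times r_\alpha$ block is invertible, and move this block into the parent core. The top blocks become identities. By (1), a dense subset of $\mathcal M$ is thus the image of a polynomial map on $\mathbb R^D$ of degree at most $M$.

Consider the sets $\{f>s\}$, where $f=w(v-v')^2$ and where $s$ and the parameters of $v,v'$ are rational. On finitely many points, each trace can be realised without ties by increasing $s$ slightly. Hence $S\le(16\mathrm eMn/N)^N$ with $N=2D+1$.

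Take $\xi=\sqrt\eta/2$. For large $C'$, both $\ln S$ and $\ln(4/p)$ are at most $n\eta/32$. With probability at least $1-p$, therefore,
$$\mu(f>s)>\eta\quad\Longrightarrow\quad\mu_n(f>s)\ge\tfrac12\mu(f>s).\tag{5}$$
This extends to all $v,v'\in\mathcal M$ and all real $s$. To see this, approximate $f$ pointwise, apply (5) at a rational $s'>s$, use Fatou's lemma, and let $s'\downarrow s$.

Let $s_0=\min\{s\ge0:\mu(f>s)\le\eta\}$ and $E=\{f>s_0\}$. Then
$$\|v-v'\|_{\boldsymbol y}^2\ge\int_0^{s_0}\mu_n(f>s)\,\mathrm ds\ge\frac12\int\min\{f,s_0\}\,\mathrm d\mu\ge\frac12\|1_{E^c}(v-v')\|^2.\qquad∎$$

## 3 Restriction to large subsets

Lemma 5 leaves an exceptional set $E$, on which a general network can concentrate all of its norm. We now show that this cannot happen for a network that resembles a full-rank network elsewhere. Throughout this section, $u_0\in\mathcal M$ is fixed with $\sigma=\sigma(u_0)>0$ and $\kappa=\kappa(u_0)<\infty$, and $U_A=U_A(u_0)$.

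**Theorem 6 (Remez inequality).** *Let $\mu(E)\le(5\cdot10^5\kappa)^{-1}$. If $v\in\mathcal M$ satisfies $\varepsilon:=\|1_{E^c}(v-u_0)\|\le\sigma/40$, then $\|v-u_0\|\le1.1\,\varepsilon$.*

We first record two properties of the tangent space.

**Proposition 7.**

1. *Every $t\in T$ satisfies $\int wt^4\,\mathrm d\rho\le45\kappa\|t\|^4$.*
2. *Let $v,v'\in\mathcal M$, and suppose that $s=\|v-u_0\|/\sigma$ and $s'=\|v'-u_0\|/\sigma$ are less than $1$. Then*
$$\operatorname{dist}(v-v',T)\le\frac{s+s'}{1-s'}\|v-v'\|.$$

The proof is in Appendix A. The first statement is of Khintchine type, and it is the reason why (3) involves single cores instead of the whole tangent space. For $v'=u_0$, the second gives the curvature bound $\operatorname{dist}(v-u_0,T)\le\|v-u_0\|^2/\sigma$. The corresponding bound in [BZ21, Lemma 3.1] contains a sum over the edges.

Let $E$ be as in Theorem 6. By Definition 1,
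$$\int_E\mathfrak K_{T_\alpha}\,\mathrm d\rho\le\kappa\mu(E)\le10^{-4}\qquad\text{for all }\alpha.\tag{6}$$
The Cauchy–Schwarz inequality gives $\|1_Et\|^4\le\mu(E)\int wt^4\,\mathrm d\rho$. By Proposition 7.1,
$$\|1_Et\|\le0.1\|t\|\qquad\text{for all }t\in T.\tag{7}$$

These facts suffice when $v$ is already known to be close to $u_0$. To treat an arbitrary $v$, we control its subspaces one after another, from the leaves to the root. We describe them as graphs over the subspaces of $u_0$, in the spirit of the charts in [FHN15].

For $\alpha<M$, let $P_\alpha$ be the orthogonal projection of $\mathcal V_{A_\alpha}$ onto $U_{A_\alpha}$, and put
$$\Delta_\alpha=(1-P_\alpha)\prod_{\beta\text{ child of }\alpha}P_\beta.$$
Operators act as the identity on square integrable functions of the remaining variables. By nestedness, $P_\alpha\le P_\beta$ for $\beta\in A_\alpha$, so all $P_\alpha$ commute.

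A *slope at $\alpha$* is an operator $G_\alpha$ on $\mathcal V_{A_\alpha}$ with $G_\alpha=\Delta_\alpha G_\alpha P_\alpha$. It is a *slope of $v$* if $G_\alpha v=\Delta_\alpha v$. Suppose that $A\subseteq[M-1]$ contains the descendants of each of its vertices. Given slopes on $A$, define
$$P_A=\prod_{\alpha\in A}P_\alpha,\qquad\Pi_\alpha=\prod_{\beta\in A,\ \beta<\alpha}P_\beta,\qquad G_A=\sum_{\alpha\in A}\Pi_\alpha G_\alpha.$$

**Lemma 8.**

1. *The sum $G_Au_0=\sum_{\alpha\in A}G_\alpha u_0$ is orthogonal and lies in $T$. Moreover, $\|G_\alpha\|\le\|G_\alpha u_0\|/\sigma$ and $\|G_A\|\le\|G_Au_0\|/\sigma$.*
2. *If the $G_\alpha$ are slopes of $v$, then $h=v-u_0$ satisfies $h=P_Ah+G_Au_0+G_Ah$.*
3. *If $v\in\mathcal M$ and $\dim U_{A_\alpha}(P_\alpha v)\ge r_\alpha$, then $v$ has a slope at $\alpha$.*

*Proof.* Since children precede their parents, telescoping gives
$$1=P_A+\sum_{\alpha\in A}\Pi_\alpha(1-P_\alpha)=P_A+\sum_{\alpha\in A}\Pi_\alpha\Delta_\alpha.\tag{8}$$
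The terms are mutually orthogonal projections. Hence the summands of $G_A$ have orthogonal ranges, and $\|G_A\|^2\le\sum_\alpha\|G_\alpha\|^2$.

If $\beta<\alpha$ is a descendant of $\alpha$, then $P_\beta G_\alpha=G_\alpha$. For any other $\beta<\alpha$, the two operators act on disjoint variables and $P_\beta G_\alpha u_0=G_\alpha P_\beta u_0=G_\alpha u_0$. So $\Pi_\alpha G_\alpha u_0=G_\alpha u_0\in T_\alpha$. The singular value decomposition of $u_0$ with respect to $A_\alpha$ gives $\|G_\alpha u_0\|\ge\sigma\|G_\alpha\|$. This proves the first claim.

For the second, (8) gives $v=P_Av+G_Av$, and we subtract $u_0=P_Au_0$.

For the third, $\dim U_{A_\alpha}(v)\le r_\alpha$ implies that $P_\alpha$ maps $U_{A_\alpha}(v)$ bijectively onto $U_{A_\alpha}$. If $J$ is the inverse, then $JP_\alpha v=v$, and $G_\alpha=\Delta_\alpha JP_\alpha$ is a slope of $v$. ∎

An induction over the tree would normally lose a constant factor at every vertex. The next lemma prevents this, because it improves the bound that it assumes.

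**Lemma 9.** *Let $E,v,\varepsilon$ be as in Theorem 6. Let $\alpha\in[M]$, and let $A$ be the union of the sets $A_\beta$ over some, possibly none, of the children of $\alpha$. Suppose that $v$ has slopes on $A$ with $\|G_Au_0\|\le4\varepsilon$. Then:*

1. *$\|G_Au_0\|\le2\varepsilon$.*
2. *If $\alpha<M$ and all children are included, then $v$ has a slope at $\alpha$ with $\|G_\alpha u_0\|\le2\varepsilon$.*
3. *If $\alpha=M$ and all children are included, then $\|v-u_0\|\le1.1\,\varepsilon$.*

*Proof.* Write $y=(x,z)$, where $x$ collects the variables in $A\cup\{\alpha\}$. Accordingly, $T_\alpha=W\otimes W'$, where $W$ is the range of $P_A$ in $\mathcal V_{A\cup\{\alpha\}}$. Define
$$Z=\Big\{z:\ \int1_E(x,z)\,\mathfrak K_W(x)\,\mathrm d\rho(x)\le10^{-2}\Big\}.$$
By (6) and Markov's inequality, $\int_{Z^c}\mathfrak K_{W'}\,\mathrm d\rho\le10^{-2}$.

For $f\in W\otimes L^2$ we have $f(x,z)^2\le\mathfrak K_W(x)\|f(\cdot,z)\|^2$. For $f\in L^2\otimes W'$ we have $f(x,z)^2\le\|f(x,\cdot)\|^2\mathfrak K_{W'}(z)$. Integration gives
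$$\|1_E1_Zf\|\le0.1\|1_Zf\|\qquad\text{for }f\in W\otimes L^2,\tag{9}$$
$$\|1_Zf\|\ge0.99\|f\|\qquad\text{for }f\in L^2\otimes W'.\tag{10}$$

Put $\tilde h=1_Z(v-u_0)$. Operators acting on $x$ commute with $1_Z$, so Lemma 8 yields
$$\tilde h=P_A\tilde h+1_ZG_Au_0+G_A\tilde h,\qquad\|G_A\|\le4\varepsilon/\sigma\le0.1.\tag{11}$$
Since $u_0\in T_\alpha$, we have $G_Au_0\in L^2\otimes W'$. By (10) and (11),
$$0.99\|G_Au_0\|\le\|(1-P_A)\tilde h-G_A\tilde h\|\le1.1\|\tilde h\|,$$
so $\|G_Au_0\|\le1.2\|\tilde h\|$.

Now multiply (11) by $1_E$ and bound the three terms by (9), (7) and the norm of $G_A$, respectively. This gives
$$\|1_E\tilde h\|\le(0.1+0.12+0.1)\|\tilde h\|.$$
As $\|1_{E^c}\tilde h\|\le\varepsilon$, we obtain $\|\tilde h\|\le1.1\,\varepsilon$, and the first claim follows. In the third claim there is no variable $z$. Then $1_Z=1$ and $\tilde h=v-u_0$.

In the second claim, $W'=U_{A_\alpha^c}$. By (10), the $r_\alpha$-th singular value of $1_Zu_0$ with respect to $A_\alpha$ is at least $0.99\,\sigma>\|\tilde h\|$. So $1_ZP_\alpha v=1_Zu_0+P_\alpha\tilde h$ has rank at least $r_\alpha$, and hence so does $P_\alpha v$. Lemma 8.3 provides a slope $G_\alpha$ of $v$.

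Since $\Delta_\alpha u_0=0$, we have $\Delta_\alpha\tilde h=1_ZG_\alpha u_0+G_\alpha\tilde h$. By (10) and Lemma 8.1,
$$0.99\|G_\alpha u_0\|\le1.1\,\varepsilon\big(1+\|G_\alpha u_0\|/\sigma\big)\le1.1\,\varepsilon+0.03\|G_\alpha u_0\|.$$
This proves the second claim. ∎

*Proof of Theorem 6.* We show by induction that, for every $\alpha<M$, the network $v$ has slopes on $A_\alpha$ with
$$\sum_{\beta\in A_\alpha}\|G_\beta u_0\|^2\le8\varepsilon^2.$$
Let $\alpha\in[M]$ and assume this for its children. Starting from $A=\emptyset$, add the subtrees of the children one at a time. If $\|G_Au_0\|^2\le4\varepsilon^2$ before an addition, then $\|G_Au_0\|^2\le12\varepsilon^2$ afterwards, by Lemma 8.1. Lemma 9.1 then restores the bound $4\varepsilon^2$.

Once all children are included, Lemma 9.2 completes the induction step if $\alpha<M$. If $\alpha=M$, Lemma 9.3 proves the theorem. ∎

## 4 Examples and lower bounds

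**Example 10 (Uniform sampling).** Let the tree be a path with all ranks equal to $2$. Let $\mathcal V_m$ be the space of trigonometric polynomials of odd dimension $d\ge3$ on $[0,2\pi]$, with the uniform measure and $w\equiv1$. For $u_0=\cos(y_1+\dots+y_M)$, the space $U_A$ is spanned by the cosine and sine of $\sum_{m\in A}y_m$. Hence $\mathfrak K_{U_A}=2$, $\sigma=1/2$, $\kappa\le4d$ and $D\le4dM$.

Corollary 3 applies on a ball of radius $1/400$ with $n=O(d^2M\ln(dM))$. In contrast, [Tru22, Theorem 8] gives $\mathfrak K_{\{u_0\}-\mathcal M}=d^M$. One sample point alone shows that the upper RIP constant is at least $d^M/n$.

**Example 11 (Weighted sampling).** Let all ranks be $1$, and let $\mathcal V_m$ be the polynomials of degree less than $d$ on $[-1,1]$ with the uniform measure. Take $u_0=\prod_m\phi(y_m)$, where $\|\phi\|=1$ and $\phi\ge1/4$, and put $w=u_0^{-2}$. Then $\sigma=1$, $\kappa\le16d^2$ and $D\le dM$.

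After normalisation, the test function $\exp(y_1+\dots+y_M)$ of [Tru22, Figure 1] is within any fixed distance of such a $u_0$ with $d=O(\ln M)$. The sample size is again linear in $M$ up to logarithms.

The next statement shows that each hypothesis of Theorem 2 is close to necessary.

**Proposition 12.**

1. *(The radius.) For every $M\ge2$ there are a class of tensor trains of rank $2$ on $\{\pm1\}^M$, a full-rank $u_0$ with $\kappa(u_0)\le8$ for $w\equiv1$, and $u\in\mathcal M$ with $\|u-u_0\|=\sigma(u_0)$, such that the set of minimisers $u_{\mathcal M,\boldsymbol y}$ is unbounded for every sample with $n<2^M$.*
2. *(The product $\kappa D$.) Let $\mathcal M$ consist of the tensors of rank at most one on $[d]^M$, with the uniform measure and $w\equiv1$. Let $u_0\equiv1$, so that $\sigma=1$ and $\kappa=d$. For every $\tau\in(0,1)$ there is $c>0$ such that the following holds for all $M\ge2$, $d\ge1/c$ and $n\le c\kappa D$. With probability at least $1/2$, some $v\in\mathcal M$ has $\|v-u_0\|_{\boldsymbol y}\le\tau$ and $\|v-u_0\|\ge1$.*
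3. *(Noiseless data.) There are classes with ranks at most $2$ and arbitrarily large $D$, and full-rank $u\in\mathcal M$, with the following property. If $w$ is the weight (2) for $u_0=u$ and $n\le D^2/(2700\log_2D)$, then, with probability at least $1/2$, some $v\in\mathcal M$ interpolates $u$ on the sample and has $\|u-v\|\ge\|u\|/\sqrt2$.*

The proof is in Appendix B. By the first part, $\sigma/200$ cannot be replaced by $\sigma$ in Corollary 3. By the second, (3) is the right sample size for (4) up to one logarithm, for every order $M$. In the third, Theorem 2 gives exact recovery from $O(D^2\ln D)$ samples, so the two bounds differ by a factor $O(\ln^2D)$.

## 5 Discussion

The variation function of a class of tensor networks correctly predicts that the RIP requires exponentially many samples. It does not predict the sample complexity of least squares. Near a full-rank network, fitting the data already forces a competitor into a neighbourhood of the best approximation, and on that neighbourhood the variation of the normal space plays no role. The curse of dimensionality can return when the ranks are overestimated, as in Proposition 12.1.

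The result has limitations. It concerns minimisers and gives no efficient way to find them. The requirement that the error be small compared with $\sigma$ is a spectral gap condition, and it can fail for functions with slowly decaying singular values. For an unsuitable weight, $\kappa$ may itself be exponential in $M$, and the remedy (2) needs a rough approximation of $u$. We have not optimised the constants, and we do not know whether the logarithm in (3) can be removed.

## References

- [ACD23] B. Adcock, J. M. Cardenas, N. Dexter. *A unified framework for learning with nonlinear model classes from arbitrary linear samples.* arXiv:2311.14886.
- [AS93] M. Anthony, J. Shawe-Taylor. *A result of Vapnik with applications.* Discrete Appl. Math. 47 (1993), 207–217.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. *Theory of classification: a survey of some recent advances.* ESAIM Probab. Stat. 9 (2005), 323–375.
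- [BZ21] S. Budzinskiy, N. Zamarashkin. *Tensor train completion: local recovery guarantees via Riemannian optimization.* arXiv:2110.03975.
- [CLX21] J.-F. Cai, J. Li, D. Xia. *Provable tensor-train format tensor completion by Riemannian optimization.* arXiv:2108.12163.
- [EST22] M. Eigel, R. Schneider, P. Trunschke. *Convergence bounds for empirical nonlinear least-squares.* ESAIM Math. Model. Numer. Anal. 56 (2022), 79–104.
- [FHN15] A. Falcó, W. Hackbusch, A. Nouy. *Geometric structures in tensor representations.* arXiv:1505.03027.
- [HRS12] S. Holtz, T. Rohwedder, R. Schneider. *On manifolds of tensors of fixed TT-rank.* Numer. Math. 120 (2012), 701–731.
- [KM15] V. Koltchinskii, S. Mendelson. *Bounding the smallest singular value of a random matrix without concentration.* Int. Math. Res. Not. (2015), 12991–13008.
- [MN22] B. Michel, A. Nouy. *Learning with tree tensor networks: complexity estimates and model selection.* Bernoulli 28 (2022), 910–936.
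- [Mór76] F. Móricz. *Moment inequalities and the strong laws of large numbers.* Z. Wahrsch. Verw. Gebiete 35 (1976), 299–314.
- [QLG+22] Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin, Z. Zhu. *Error analysis of tensor-train cross approximation.* arXiv:2207.04327.
- [TNE23] P. Trunschke, A. Nouy, M. Eigel. *Weighted sparsity and sparse tensor networks for least squares approximation.* arXiv:2310.08942.
- [Tru22] P. Trunschke. *Convergence bounds for local least squares approximation.* arXiv:2208.10954.
- [UV13] A. Uschmajew, B. Vandereycken. *The geometry of algorithms using hierarchical tensors.* Linear Algebra Appl. 439 (2013), 133–166.
- [War68] H. E. Warren. *Lower bounds for approximation by nonlinear manifolds.* Trans. Amer. Math. Soc. 133 (1968), 167–178.

## A Appendix: Proof of Proposition 7

**Proof of 1.** We use bisection, a familiar device in moment inequalities for dependent sums (cf. [Mór76]).

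For $\alpha<M$ we have $T_\alpha=\Delta_\alpha T_\alpha\oplus(U_{A_\alpha}\otimes U_{A_\alpha^c})$. By nestedness, the last summand lies in the core space of the parent. The space $\Delta_\alpha T_\alpha$ consists of the functions $G_\alpha u_0$. By (8) and Lemma 8.1, we obtain the orthogonal decomposition
$$T=T_M\oplus\bigoplus_{\alpha<M}\Delta_\alpha T_\alpha.$$
So every $t\in T$ is an orthogonal sum of functions $t_\beta\in T_\beta$. In particular $\sqrt w\,t$ is essentially bounded, and
$$\Lambda=\sup\{\|\sqrt w\,t^2\|:\ t\in T,\ \|t\|=1\}$$
is finite.

Fix $t$ with $\|t\|=1$ and give each vertex $\beta$ the mass $\|t_\beta\|^2$. Let $\alpha$ be a centroid, that is, a vertex whose removal leaves components of mass at most $1/2$. The components can be merged into two sets $B_1,B_2$ of mass at most $2/3$ each. Indeed, if one component has mass at least $1/3$, take it as $B_1$. Otherwise add components to $B_1$ until its mass reaches $1/3$ or none remain.

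For $\theta\in[0,1]$ write $t=a+b$, where
$$a=\theta t_\alpha+\sum_{\beta\in B_1}t_\beta,\qquad b=(1-\theta)t_\alpha+\sum_{\beta\in B_2}t_\beta.$$
Then $\|a\|^2+\|b\|^2\le1$. For the smallest $\theta$ with $\|b\|^2\le2/3$, we also have $\|a\|^2\le2/3$. Hence
$$\|a\|^4+\|b\|^4\le5/9,\qquad\|a\|\|b\|\le1/2.$$

Let $x$ collect the variables in $B_1\cup\{\alpha\}$ and $z$ those in $B_2$, and factor $T_\alpha=W\otimes W'$ accordingly. Let $B$ be a component of the tree without $\alpha$, and let $\beta\notin B$. Then $B$ lies in a single component of the tree without $\beta$, so nestedness gives $T_\beta\subseteq U_B\otimes\mathcal V_{B^c}$. It follows that $a\in L^2\otimes W'$ and $b\in W\otimes L^2$. Therefore
$$a(x,z)^2\,b(x,z)^2\le\|a(x,\cdot)\|^2\,\mathfrak K_{W'}(z)\,\mathfrak K_W(x)\,\|b(\cdot,z)\|^2.$$
Since $w\mathfrak K_W\mathfrak K_{W'}\le\kappa$, integration gives $\|\sqrt w\,ab\|\le\sqrt\kappa\|a\|\|b\|\le\sqrt\kappa/2$. Consequently,
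$$\begin{aligned}\|\sqrt w\,t^2\|&\le\|\sqrt w\,(a^2+b^2)\|+2\|\sqrt w\,ab\|\\&\le\big(\|\sqrt w\,a^2\|^2+\|\sqrt w\,b^2\|^2\big)^{1/2}+(2+\sqrt2)\|\sqrt w\,ab\|\\&\le\tfrac{\sqrt5}3\Lambda+\big(1+\tfrac1{\sqrt2}\big)\sqrt\kappa.\end{aligned}$$
Taking the supremum over $t$ and solving for $\Lambda$ gives $\Lambda^2\le45\kappa$. ∎

**Proof of 2.** Since $\|P_\alpha v-u_0\|<\sigma$, Lemma 8.3 shows that $v$ has slopes at all $\alpha<M$. The same holds for $v'$. Let $G,G'$ be the corresponding operators for $A=[M-1]$, and let $P=P_A$, which is the projection onto $T_M$. By Lemma 8,
$$\sigma\|G'\|\le\|G'u_0\|\le(1+\|G'\|)\,s'\sigma,$$
so $\|G'\|\le s'/(1-s')$.

Put $t=P(v-v')+(G-G')u_0\in T$. Its two terms are orthogonal, and differences of slopes are slopes. Hence $\|G-G'\|\le\|t\|/\sigma$. Subtracting $v'=Pv'+G'v'$ from $v=Pv+Gv$ gives
$$g:=(1-G')(v-v')=t+(G-G')(v-u_0).$$
Thus $\|g-t\|\le s\|t\|$. Either $g=t=0$, or the angle between them has sine at most $s$. In both cases $\operatorname{dist}(g,T)\le s\|g\|$. We conclude that
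$$\operatorname{dist}(v-v',T)\le\big(s(1+\|G'\|)+\|G'\|\big)\|v-v'\|\le\frac{s+s'}{1-s'}\|v-v'\|.\qquad∎$$

## B Appendix: Proof of Proposition 12

In all three constructions, $\rho$ is uniform and $\mathcal V_\alpha$ contains all functions on $Y_\alpha$.

**Proof of 1.** Let $u\equiv1$ and $u_0=1+s\,y_1\cdots y_M$ with $0<s\le1$. Then $\sigma(u_0)=s=\|u-u_0\|$. Since $\mathfrak K_{U_A}=\mathfrak K_{\mathcal V_m}=2$, we have $\kappa(u_0)\le8$. If $y^*$ is not sampled, then $1+\lambda1_{\{y^*\}}$ belongs to $\mathcal M$ and interpolates $u$ for every $\lambda\in\mathbb R$. ∎

**Proof of 2.** We make one slice large and damp it at the sample points that it contains.

Let $I=\{i:y^i_1=1\}$. With probability at least $0.9$,
$$|I|\le10n/d\le30c(M-1)(d-1),$$
where we used $D=M(d-1)+1\le3(M-1)(d-1)$. Condition on first coordinates for which this holds. For a parameter $\ell>0$, put $\theta=\min\{1,\ell/(M-1)\}$ and
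$$\psi(j,j')=1-\theta\,\frac{d\,1_{j=j'}-1}{d-1},\qquad g(y)=\prod_{i\in I}\prod_{m=2}^M\psi(y^i_m,y_m).$$
For uniform $j$, the variable $\psi(j,j')$ has mean $1$ and variance $\theta^2/(d-1)$. Also $\psi(j,j)=1-\theta$, and $(1-\theta)^{M-1}\le\mathrm e^{-\ell}$.

Let $Q=\exp(30c\ell^2)$. By independence, $\mathbb E(g(y)-1)^2\le Q-1$ for every fixed $y$, and also for $y=y^i$ with $i\notin I$. For $i\in I$ we have $\mathbb E\,g(y^i)^2\le\mathrm e^{-2\ell}Q$.

Define $v(y)=\varphi(y_1)g(y)$, where $\varphi(1)=4\sqrt d$ and $\varphi=1$ elsewhere. Then $v\in\mathcal M$ and
$$\mathbb E\|v-1\|_{\boldsymbol y}^2\le Q-1+\frac{2|I|}n\big(16d\,\mathrm e^{-2\ell}Q+1\big)\le Q-1+320\,\mathrm e^{-2\ell}Q+20c.$$
Choose $\ell$ large and then $c$ small, so that the right-hand side is at most $\tau^2/40$. By Markov's inequality, both $\|v-1\|_{\boldsymbol y}\le\tau$ and $\|g-1\|\le1/2$ hold with conditional probability at least $0.8$. In that case $\|v\|\ge4\|g\|\ge2$, so $\|v-1\|\ge1$. ∎

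**Proof of 3.** The competitor will memorise the few nonzero observations, in the manner of a Bloom filter.

Let $k\ge2$ and $L=3k$. The root has $L$ children, joined to it by edges of rank $1$. Each child $l$ has $k$ leaves, joined to it by edges of rank $2$. Only the leaves carry variables, namely pairs $(a_{lj},b_{lj})\in\{0,1\}^2$. By (1),
$$2^k\le D=1+L(2^k-1)+4kL\le3L2^k.$$
The assumption on $n$ therefore implies $n\le L4^k/100$.

Let $u=\prod_lu_l$, where $u_l$ is the indicator of $\{a_{l1}=\dots=a_{lk}\}$. This network has full rank, and $\|u\|^2=2^{(1-k)L}$. None of the variation functions of its core spaces depends on $b$. On $\{u=1\}$ they equal $\|u\|^{-2}$ at the root, $2\|u\|^{-2}$ at its children and $4\|u\|^{-2}$ at the leaves. Hence $\int_{\{u=1\}}\mathfrak K_*\,\mathrm d\rho=4$.

The variation function at child $l$ is $2^k\prod_{l'\ne l}u_{l'}/\|u_{l'}\|^2$. Its integral over the set where only the factor $u_l$ vanishes is $2^k-2$. These sets are disjoint, so $\|\mathfrak K_*\|_{L^1}\ge L2^{k-1}$. For the weight (2) it follows that
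$$\mu(u=1)\le\tfrac12\,2^{(1-k)L}+\frac4{L2^k}\le\frac5{L2^k}.$$
By Markov's inequality, the set $I=\{i:u(y^i)=1\}$ has at most $2^{k-1}$ elements with probability at least $0.9$.

Condition on $a$-coordinates for which this holds. The $b$-coordinates remain independent and uniform. With $b_l=(b_{l1},\dots,b_{lk})$, put
$$S_l=\{b^i_l:i\in I\}\subseteq\{0,1\}^k,\qquad v=\prod_{l=1}^L1_{S_l}(b_l).$$
The function $v$ is a product over $l$ and depends on one bit of each leaf, so $v\in\mathcal M$. It equals $1$ at $y^i$ for all $i\in I$. For $i\notin I$, the probability that $v(y^i)\ne0$ is at most $2^{-L}$. Since $n2^{-L}\le3k2^{-k}/100<0.02$, the function $v$ interpolates $u$ with overall probability greater than $1/2$.

Finally, $a$ and $b$ are independent under $\rho$, so
$$\|u-v\|^2\ge\rho(u=1,\ v=0)\ge(1-2^{-L})\|u\|^2\ge\tfrac12\|u\|^2.\qquad∎$$
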